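# The numerical rank of block Kaczmarz iterates for $AXB=C$ with applications to low-rank truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz methods for a consistent equation $AXB=C$ add a rank-one matrix in every step, so their iterates may have large rank even when the solution has rank one. We ask how large the numerical rank can become, starting from the zero matrix with the standard stepsize. Let $r$ be the rank of $C$, $\kappa_B$ the condition number of $B$, and $X_*$ the minimum norm solution. Every iterate lies within $\varepsilon\|X_*\|_F$ of a matrix of rank at most $r\lceil \frac{4}{\pi^2}\log(3\kappa_B)\log\frac4\varepsilon\rceil$, regardless of $A$, the row selection, and the number of steps. The constant $4/\pi^2$ is optimal. More precisely, for given $\kappa_B$ and given singular values of $X_*$, we determine the worst-case distance from an iterate to the matrices of any given rank up to a factor 16. We then truncate to a fixed rank after every step. With a rank equal to $r$ times a product of two logarithms of condition numbers, the randomized method retains its known convergence bound. The greedy methods retain that bound up to a factor 2, if the rank also depends logarithmically on the conditioning of $X_*$.

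**Keywords:** block Kaczmarz methods, consistent linear matrix equation, numerical rank, low-rank truncation, Zolotarev numbers

**MSC Classification:** 15A24, 65F10, 65F55, 41A46

## 1 Introduction

Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times n}$, and $C\in\mathbb R^{m\times n}$ be such that the matrix equation
$$AXB=C \tag{1.1}$$
has a solution. A typical source is image deblurring, where the columns of $X$ are the color channels [9]. Xing, Bao, and Li [20] and Wang, Liu, Qu, and Hochstenbach [19] compute the minimum norm solution $X_*=A^+CB^+$ by the row-action iteration
$$X^{k+1}=X^k+\tfrac{\alpha}{\|A_{i_k,:}\|^2}\,A_{i_k,:}^T\,(C_{i_k,:}-A_{i_k,:}X^kB)\,B^T,\qquad X^0=\mathbf 0. \tag{1.2}$$
Here $0<\alpha<2\|B\|^{-2}$, and we call $\alpha=\|B\|^{-2}$ the *standard stepsize*. The index $i_k$ is chosen cyclically (BK), at random (RBK), or greedily (GRBK, RGRBK, MWRBK).

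The solution $X_*$ has the same rank $r$ as $C$. If $B=I$, no iterate has larger rank. For general $B$, each rank-one update can add a new direction, and the number of updates is usually far larger than $p$ and $q$. This raises two questions.

> If the solution has low rank, how far from low rank can the iterates be? Can the method be run with low-rank matrices only?

**Related work.** The papers [19, 20] analyze the Frobenius norm of the error. We know of no earlier bound on the numerical rank of the iterates (1.2).

Singular value decay is well understood for *solutions* of structured equations. Beckermann and Townsend [4] bound it by Zolotarev numbers for Sylvester equations. Townsend and Wilber [16] treat right-hand sides with decaying singular values by giving each singular component its own approximation degree, an idea that we borrow. Kressner and Tobler [11] derive decay from analytic dependence on a parameter.

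For truncated iterations, one approach is to prescribe tolerances and let the rank adapt; see Bachmayr and Schneider [2] and Palitta and Kürschner [14]. Truncating a gradient method to a *fixed* rank is known as iterative hard thresholding. For an objective function with condition number $\kappa_f$, Jain, Tewari, and Kar [10] show that rank $\mathcal O(r\kappa_f^2)$ suffices. Liu and Barber [12] obtain linear dependence on $\kappa_f$ with other thresholding operators. Axiotis and Sviridenko [1] obtain rank $\mathcal O(r(\kappa_f+\log\frac1\varepsilon))$ by a regularized local search. These results cover general objectives, but for $\|AXB-C\|_F^2$ we have $\kappa_f\ge\kappa_B^2$. For this equation and a zero initial guess, we replace the polynomial dependence by a polylogarithmic one.

**Some connections with other methods.** The error of (1.2) is described by a matrix polynomial that is contractive on the unit disk. Our upper bound applies to it the approximation formula of Fisher and Micchelli [7]. Our lower bound uses the factorization of lossless filters; see Vaidyanathan [18, Ch. 14]. To handle truncation, we use that a truncated singular value decomposition (SVD) is a one-sided projection and therefore inherits smoothness, as in Uschmajew [17] and Hackbusch [8]. The main new tool is Lemma 4.1. It provides a norm in which Kaczmarz steps are nonexpansive and truncation expands by an exponentially small amount.

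**Our contributions.** We determine the worst-case low-rank approximation error of the iterates up to an absolute constant (Theorems 3.2 and 3.4). The lower bound is attained by BK. For $r=1$, the decay exponent is also optimal for RBK and for the greedy methods with parameter $\theta>0$ (Proposition 3.6). We then prove that fixed-rank truncation preserves the iteration. Table 1.1 gives an overview.

**Table 1.1.** Sufficient ranks for $X^0=\mathbf 0$ and the standard stepsize. Here $\Lambda=\frac4{\pi^2}\log(3\kappa_B)$, and $\varepsilon\in(0,1)$ is relative to $\|X_*\|_F$. The condition numbers $\kappa_A,\kappa_B,\kappa_X$ and the factor $\delta$ are defined in Section 2.

| Property | Row selection | Rank | Result |
|---|---|---|---|
| All iterates approximable within $\varepsilon$ | any | $r\lceil\Lambda\log(4/\varepsilon)\rceil$ | Cor. 3.5 |
| Truncation changes the first $k$ iterates by at most $\varepsilon$ | any, same in both runs | $r+r\lceil\Lambda\log(4k/\varepsilon)\rceil$ | Thm. 4.2 |
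| Truncated method has relative mean square error $\le\delta^k$ | RBK | $\mathcal O(r\Lambda\log(2\kappa_A\kappa_B))$ | Thm. 4.4 |
| Truncated method has relative squared error $\le2\delta^k$ | greedy | $\mathcal O(r\Lambda\log(2\kappa_A\kappa_B\kappa_X))$ | Thm. 4.5 |

Section 2 collects notation and classical facts. Section 3 studies the rank of the iterates, and Section 4 the truncated methods. Section 5 interprets the bounds for multichannel images, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the 2-norm, $\sigma_j$ for the $j$th largest singular value, and $\sigma_{\min}$ for the smallest *nonzero* one. Put
$$\kappa_A=\frac{\|A\|_F}{\sigma_{\min}(A)},\qquad \kappa_B=\frac{\|B\|}{\sigma_{\min}(B)},\qquad \kappa_X=\frac{\|X_*\|_F}{\sigma_{\min}(X_*)}.$$
The nonzero singular values of $X_*$ are $s_1\ge\dots\ge s_r$. The quantity
$$\tau_\ell(M)=\Big(\sum_{j>\ell}\sigma_j(M)^2\Big)^{1/2}$$
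is the Frobenius distance from $M$ to the real or complex matrices of rank at most $\ell$. The open unit disk is $\mathbb D$, and $\mathbb E_k$ is the expectation conditional on $i_0,\dots,i_{k-1}$.

We work in exact arithmetic and assume that $A$ has no zero rows, $C\ne\mathbf 0$, and $\kappa_B>1$. If $\kappa_B=1$, all iterates have rank at most $r$ by (2.3) below.

BK takes $i_k=(k \bmod m)+1$. RBK draws row $i$ with probability $\|A_{i,:}\|^2/\|A\|_F^2$. RGRBK, which follows Bai and Wu [3], has a parameter $\theta\in[0,1]$. With $R$ the current residual, it selects a row that satisfies
$$\frac{\|R_{i,:}\|^2}{\|A_{i,:}\|^2}\ \ge\ \theta\max_j\frac{\|R_{j,:}\|^2}{\|A_{j,:}\|^2}+(1-\theta)\frac{\|R\|_F^2}{\|A\|_F^2}. \tag{2.1}$$
GRBK and MWRBK correspond to $\theta=\frac12$ and $\theta=1$. We call any rule obeying (2.1) *greedy*. Our benchmark is the following bound.

**Theorem 2.1** ([20, Thm. 1]). The RBK iterates satisfy $\mathbb E\,\|X^k-X_*\|_F^2\le\delta^k\|X_*\|_F^2$, where
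$$\delta=1-(2\alpha-\alpha^2\|B\|^2)\,\sigma_{\min}^2(B)\,\kappa_A^{-2}.$$
For the standard stepsize, $\delta=1-\kappa_A^{-2}\kappa_B^{-2}$.

Let $u_\nu$ be orthonormal eigenvectors of $BB^T$ that span $\operatorname{range}(B)$, with eigenvalues $\lambda_\nu>0$. The numbers $z_\nu=1-\alpha\lambda_\nu$ lie in the *spectral interval*
$$J=[\,1-\alpha\|B\|^2,\ 1-\alpha\sigma_{\min}^2(B)\,]\subset(-1,1).$$
For a real $p\times p$ matrix polynomial $F$ and a matrix $M=MBB^+$, define
$$F\diamond M=\sum_\nu F(z_\nu)\,M u_\nu u_\nu^T,\qquad \|F\|_\infty=\max_{|z|\le1}\|F(z)\|.$$
Then $(FG)\diamond M=F\diamond(G\diamond M)$, and constant polynomials act by left multiplication. For a real unit vector $a$, let $S_a(z)=I-(1-z)aa^T$. We have
$$\|S_a(z)x\|^2=\|x\|^2-(1-|z|^2)\,|a^Tx|^2,\qquad z\in\mathbb C,\ x\in\mathbb C^p, \tag{2.2}$$
so $\|S_a\|_\infty\le1$. With $a_k=A_{i_k,:}^T/\|A_{i_k,:}\|$, the step (1.2) reads
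$$X_*-X^{k+1}=S_{a_k}\diamond(X_*-X^k). \tag{2.3}$$

To any interval $J=[z_-,z_+]$ with $-1<z_-<z_+<1$ we attach the exponent
$$h=h(J)=\frac{\pi^2}{2\mu(1/\gamma)},\qquad \gamma=\frac{(1-z_-)(1+z_+)}{(1+z_-)(1-z_+)}.$$
Here $\mu(x)=\frac\pi2K(\sqrt{1-x^2})/K(x)$, and $K$ is the complete elliptic integral of the first kind. It is known that $\log(1/x)\le\mu(x)\le\log(4/x)$ [13, (19.9.5)]. For the standard stepsize we have $\gamma=2\kappa_B^2-1$, and hence
$$\tfrac4{\pi^2}\log\kappa_B\ \le\ 1/h\ \le\ \tfrac4{\pi^2}\log(3\kappa_B). \tag{2.4}$$

Recall that a Blaschke product of degree $d$ is a product of $d$ factors $(z-c)/(1-\bar cz)$ with $c\in\mathbb D$. It has modulus one on the unit circle. The next lemma is classical.

**Lemma 2.2.**

(a) For every integer $d\ge0$, there is a Blaschke product $b$ of degree at most $d$ with $|b|\le2e^{-hd}$ on $J$.

(b) There are functions $\psi_0,\psi_1,\dots$, analytic on $\mathbb D$ and real on $(-1,1)$, with $|\psi_i|^2\le2e^{2ih}$ and the following property. For every $Q\ge1$ there are points $z_0,\dots,z_Q\in J$, including both endpoints, and a positive unit vector $y\in\mathbb R^{Q+1}$, such that the vectors $(y_\nu\psi_i(z_\nu))_{\nu=0}^Q$, $0\le i<Q$, are orthonormal.

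**Proof.** A positive multiple $t$ of $(1-z)/(1+z)$ maps $\mathbb D$ to the right half-plane and $J$ to $[1/\gamma,1]$. Zolotarev's function $\prod_{j=1}^d(t-t_j)/(t+t_j)$, which has suitable $t_j>0$, is bounded in modulus by $2e^{-hd}$ on this interval [4, Cor. 3.2 and Thm. 3.3]. This gives (a).

For (b), write $t=\operatorname{dn}u$ with modulus $\sqrt{1-\gamma^{-2}}$ and quarter periods $K,K'$, so that $h=\pi K'/K$. Modulo $u\mapsto\pm u+2K\mathbb Z$, the function $\operatorname{dn}$ maps the strip $|\operatorname{Im}u|<K'$ bijectively to the right half-plane. It maps $[0,K]$ to $[1/\gamma,1]$. Hence $\psi_0=1$ and $\psi_i=\sqrt2\cos(i\pi u/K)$, $i=1,2,\dots$, are analytic functions of $z\in\mathbb D$. They are real on $(-1,1)$ and satisfy $|\psi_i|\le\sqrt2\cosh(ih)$. Let $z_\nu$ correspond to $u=\nu K/Q$, and let $y_\nu^2=1/Q$, halved for $\nu=0,Q$. The last claim is the discrete orthogonality of cosines. □

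## 3 Block Kaczmarz iterates and their numerical rank

The worst case turns out to be governed by
$$\eta_\ell=\min\Big\{\Big(\sum_{j=1}^r s_j^2\,e^{-2hd_j}\Big)^{1/2}\ :\ d_j\in\{0,1,2,\dots\},\ \sum_{j=1}^r d_j=\ell\Big\}. \tag{3.1}$$
Thus a budget of $\ell$ ranks is distributed over the singular values of $X_*$, and each unit spent on $s_j$ reduces it by the factor $e^{-h}$.

### 3.1 An upper bound for all row selections

Let $\max_{z\in J}|z|<\varrho\le1$. For $z\in J$, let
$$d\omega_z(\zeta)=\frac{\varrho^2-z^2}{|\zeta-z|^2}\,\frac{d\arg\zeta}{2\pi}$$
be the Poisson measure on the circle $|\zeta|=\varrho$. It is a probability measure, and $\int f\,d\omega_z=f(z)$ for every polynomial $f$. Define the seminorm
$$N_\varrho(F)=\Big(\sum_\nu\int\|F(\zeta)X_*u_\nu\|^2\,d\omega_{z_\nu}(\zeta)\Big)^{1/2}.$$
We call $(d,\beta)$ *admissible for $\varrho$* if some Blaschke product of degree at most $d$ has modulus at most $\beta$ on $J/\varrho$. By Lemma 2.2(a), the pair $(d,2e^{-hd})$ is admissible for $\varrho=1$.

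**Lemma 3.1.** Let $F$ be a real $p\times p$ matrix polynomial.

(a) If $(d,\beta)$ is admissible for $\varrho$, then $\tau_{rd}(F\diamond X_*)\le\beta N_\varrho(F)$.

(b) For every $\ell\ge0$, we have $\tau_\ell(F\diamond X_*)\le2\eta_\ell\|F\|_\infty$.

**Proof.** By rescaling $z$ in (a), we may take $\varrho=1$ in both parts. For a vector polynomial $f$ and a Blaschke product $b$ of degree at most $d$, put, following [7],
$$(\mathcal R_bf)(z)=b(z)\int\frac{f(\zeta)}{b(\zeta)}\,d\omega_z(\zeta),\qquad z\in J.$$
Division by the numerator of $b$ gives $f=g+bw$, with vector polynomials $g,w$ and $\deg g<d$. Since $\mathcal R_b(bw)=bw$, we have $f-\mathcal R_bf=g-\mathcal R_bg$. All values of this function lie in the span of the coefficients of $g$, which has dimension at most $d$.

Let $X_*=\sum_js_jx_jy_j^T$ be an SVD, and let $b_j$ be Blaschke products of degree at most $d_j$. Define
$$W=\sum_\nu\sum_j s_j\,(y_j^Tu_\nu)\,\big(\mathcal R_{b_j}(Fx_j)\big)(z_\nu)\,u_\nu^T.$$
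By the preceding paragraph, $F\diamond X_*-W$ has rank at most $\sum_jd_j$. Moreover,
$$Wu_\nu=\int F(\zeta)\,\xi_\nu(\zeta)\,d\omega_{z_\nu}(\zeta),\qquad \xi_\nu(\zeta)=\sum_js_j\,(y_j^Tu_\nu)\,\frac{b_j(z_\nu)}{b_j(\zeta)}\,x_j.$$

For (a), take all $b_j$ equal. Then $\xi_\nu(\zeta)$ is $X_*u_\nu$ times a scalar of modulus at most $\beta$. The Cauchy–Schwarz inequality gives $\|W\|_F\le\beta N_1(F)$.

For (b), take the $d_j$ optimal in (3.1) and the $b_j$ from Lemma 2.2(a). The $x_j$ are orthonormal, so
$$\|\xi_\nu(\zeta)\|^2\le4\sum_js_j^2\,e^{-2hd_j}\,(y_j^Tu_\nu)^2.$$
Summing over $\nu$ gives $\|W\|_F\le2\eta_\ell\|F\|_\infty$. □

**Theorem 3.2.** Let (1.1) be consistent and $0<\alpha<2\|B\|^{-2}$. For every sequence of row indices and all $k,\ell\ge0$, the iterates (1.2) satisfy
$$\tau_\ell(X^k)\le4\eta_\ell.$$

**Proof.** By (2.3), we have $X^k=(I-S_{a_{k-1}}\cdots S_{a_0})\diamond X_*$. By (2.2), this polynomial has norm at most 2 on the disk. Apply Lemma 3.1(b). □

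The theorem is also informative when $X_*$ has full rank. Suppose that $s_j\le j^{-t}$ with $t>\frac12$, and let $L\ge1$ be an integer. Take $d_j=\lceil(t/h)\log(L/j)\rceil$ for $j\le L$ and $d_j=0$ otherwise. Since $L^L/L!\le e^L$, we obtain
$$\tau_\ell(X^k)\le4\sqrt{\tfrac{2t}{2t-1}}\;L^{1/2-t}\qquad\text{for }\ell\ge(1+t/h)L.$$
For the standard stepsize, algebraic decay therefore passes from the solution to all iterates, at the cost of a factor $\mathcal O(t\log(3\kappa_B))$ in the rank.

### 3.2 A matching lower bound for the BK method

We first show that Kaczmarz steps can reproduce a prescribed analytic function. The factorization in the proof is the standard one from [18, Ch. 14].

**Lemma 3.3.** Let $\Psi:\mathbb D\to\mathbb C^L$ be analytic and real on $(-1,1)$, with $\sup\|\Psi\|<1$, and let $\epsilon>0$. There are unit vectors $x,v_1,\dots,v_D\in\mathbb R^{L+1}$ with two properties:

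- the first $L$ entries of $x$ vanish;
- the vector of the first $L$ entries of $S_{v_D}(z)\cdots S_{v_1}(z)\,x$ is within $\epsilon$ of $\Psi(z)$ for all $z\in J$.

**Proof.** For $0<c<1$, consider
$$(1-z)\cdot\frac{(1+c)\,\Psi(cz)}{2(1-cz)}.$$
On the closed disk its norm is at most $\sup\|\Psi\|$, because $|1-z|/|1-cz|\le2/(1+c)$. It tends to $\Psi$ uniformly on $J$ as $c\to1$. The second factor is analytic beyond the closed disk, so we may replace it by a Taylor polynomial. This yields a real vector polynomial $g$ with $g(1)=0$, $\|g\|<1$ on the unit circle, and $\|g-\Psi\|\le\epsilon$ on $J$.

By the Fejér–Riesz theorem, the positive cosine polynomial $1-\|g\|^2$ equals $|g_0|^2$ on the circle for some real polynomial $g_0$. Thus $f=(g,g_0)$ has norm one on the circle. Put $x=f(1)$.

Write $f=\sum_{i=0}^Df_iz^i$ with $f_D\ne0$. If $D\ge1$, the coefficient of $\zeta^D$ in $\|f(\zeta)\|^2=1$ shows that $f_0^Tf_D=0$. With $v=f_D/\|f_D\|$, the function
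$$\widetilde f=(I-vv^T)f+z^{-1}vv^Tf$$
is therefore a polynomial of degree less than $D$. It has norm one on the circle, $\widetilde f(1)=x$, and $f=S_v\widetilde f$. Induction on the degree completes the proof. □

**Theorem 3.4.** Let $\alpha>0$, a nondegenerate compact interval $J\subset(-1,1)$, numbers $s_1\ge\dots\ge s_r>0$, and $\ell\ge0$ be given. There is a uniquely solvable equation (1.1), of suitable dimensions, with spectral interval $J$ and solution singular values $s_j$, for which an iterate in the first sweep of BK satisfies
$$\tau_\ell(X^k)\ge\tfrac14\,\eta_\ell.$$

**Proof.** Let $(d_j)$ be optimal in (3.1). Put $w_j=s_j^2e^{-2hd_j}$ and $w=\max_jw_j$. Moving one unit from $d_j$ to an index that attains $w$ cannot decrease the sum in (3.1). Hence
$$w\le e^{2h}w_j\qquad\text{whenever }d_j\ge1. \tag{3.2}$$
Let $L=1+\lfloor1/(2h)\rfloor$, and define $c_{ji}>0$ by
$$c_{ji}^2=\frac{w}{10L}\quad(0\le i<d_j),\qquad c_{ji}^2=\frac{w_j}{10L}\quad(d_j\le i<d_j+L).$$
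Take $\psi_i$, $z_\nu$, and $y$ from Lemma 2.2(b) with $Q=\ell+L$. Let $\Psi_j$ be the vector function with entries $c_{ji}\psi_i/s_j$. By (3.2),
$$\|\Psi_j\|^2\le\frac1{5L}\Big(\sum_{i=0}^{d_j-1}e^{-2h(d_j-1-i)}+\sum_{i=0}^{L-1}e^{2hi}\Big)\le\frac1{5L}\Big(1+\frac1{2h}+eL\Big)\le\frac{2+e}5<1.$$

The matrix $M_j$ with columns $s_jy_\nu\Psi_j(z_\nu)$ has orthogonal rows of lengths $c_{ji}$. The singular values of $M=\operatorname{diag}(M_1,\dots,M_r)$ are therefore the $c_{ji}$. The $\ell$ values with $i<d_j$ are the largest ones, so
$$\tau_\ell(M)^2=\sum_j\frac{w_j}{10}=\frac{\eta_\ell^2}{10}.$$

Apply Lemma 3.3 to each $\Psi_j$. This gives a vector $x_j$ and a list of unit vectors. Define
$$X_*=\operatorname{diag}(s_1x_1y^T,\dots,s_rx_ry^T),\qquad B=I_r\otimes\operatorname{diag}\big(\sqrt{(1-z_\nu)/\alpha}\,\big).$$
As rows of $A$, take the $r$ lists in order, each padded with zeros outside its block, followed by the rows of the identity. Set $C=AX_*B$. The solution is unique, and the spectral interval is $J$.

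Let $X^k$ be the BK iterate after the $r$ lists have been processed. Delete the last row of each block. The remaining rows of $X_*$ vanish. By (2.3), the remaining rows of $-X^k$ thus form a matrix within $\epsilon\|X_*\|_F$ of $M$. Deleting rows does not increase $\tau_\ell$, so
$$\tau_\ell(X^k)\ge\eta_\ell/\sqrt{10}-\epsilon\|X_*\|_F.$$
For small $\epsilon$ this exceeds $\eta_\ell/4$. □

**Corollary 3.5.** Fix $r$, $J$, and $\varepsilon\in(0,1)$. Let $\ell_*$ be the least $\ell$ such that $\tau_\ell(X^k)\le\varepsilon\|X_*\|_F$ for all consistent equations with these $r$ and $J$, all row sequences, and all $k$. Then
$$\frac rh\log\frac1{4\varepsilon}\ \le\ \ell_*\ \le\ r\Big\lceil\frac1h\log\frac4\varepsilon\Big\rceil.$$
For the standard stepsize, $\ell_*\sim\frac4{\pi^2}\,r\log\kappa_B\,\log\frac1\varepsilon$ as $\kappa_B\to\infty$ and $\varepsilon\to0$.

**Proof.** Equal degrees in (3.1) give $\eta_{rd}\le e^{-hd}\|X_*\|_F$. If all $s_j$ are equal, convexity gives $\eta_\ell\ge e^{-h\ell/r}\|X_*\|_F$. Now use Theorems 3.2 and 3.4 and (2.4). □

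### 3.3 The randomized and greedy methods

The construction above prescribes the order of the rows. The other selection rules do not improve the decay exponent, even for diagonal $A$.

**Proposition 3.6.** Fix $J$ and $h'>h(J)$, and consider RBK or a greedy rule with $0<\theta\le1$. There is $c'>0$ with the following property. For every $\ell$, there is an equation with spectral interval $J$, diagonal $A$, and $r=1$ such that, with probability at least $\frac12$, some iterate satisfies
$$\tau_\ell(X^k)\ge c'e^{-h'\ell}\,\|X_*\|_F.$$

**Proof.** By continuity, choose $c\in(0,1)$ with $h_c:=h(cJ)<h'$. Apply Lemma 2.2(b) to $cJ$ with $Q=\ell+2$, and write its points as $cz_\nu$ with $z_\nu\in J$. Define
$$v_t=(y_\nu z_\nu^t)_\nu,\qquad H=\sum_{t\ge0}c^{2t}v_tv_t^T,\qquad \Gamma^2=2(\ell+2)\,e^{2(\ell+1)h_c}.$$
Let $g=\sum_tg_tz^t$ be a combination of $\psi_0,\dots,\psi_{\ell+1}$ with a real unit coefficient vector. Then $\sum_tg_t^2\le\sup|g|^2\le\Gamma^2$. The vector $v=(y_\nu g(cz_\nu))_\nu=\sum_tg_tc^tv_t$ has norm one, so
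$$1=\sum_tg_tc^t\,v_t^Tv\le\Gamma\,(v^THv)^{1/2}.$$
These $v$ fill the unit sphere of a space of dimension $\ell+2$. Hence $\sigma_{\ell+2}(H)\ge\Gamma^{-2}$. Choose $t_0$ such that the partial sum of $H$ over $t\le t_0$ has $\sigma_{\ell+2}\ge\frac12\Gamma^{-2}$.

Take $B=\operatorname{diag}(\sqrt{(1-z_\nu)/\alpha})$, $X_*=xy^T$, and $A$ diagonal and nonsingular. After row $i$ has been selected $t$ times, the $i$th row of $X_*-X^k$ is $x_iv_t^T$. Let $W_t$ be the sum of $x_i^2$ over the rows selected exactly $t$ times. If
$$W_t\ge\tfrac12c^{2t}\qquad(0\le t\le t_0), \tag{3.3}$$
then
$$\tau_\ell(X^k)\ge\sigma_{\ell+1}(X^k)\ge\sigma_{\ell+2}(X_*-X^k)\ge1/(2\Gamma).$$
Since $h_c<h'$, it suffices to achieve (3.3) with $\|x\|$ bounded independently of $\ell$. We divide the rows into groups $t=0,\dots,t_0$.

*RBK.* Let $P_t=e^{-(t+1)}(t+1)^t/t!$, which is at least $1/(e\sqrt{t+1})$. Give group $t$ a number $M$ of rows, each with $A_{ii}^2=t+1$ and $x_i^2=c^{2t}/(MP_t)$. Then $\|x\|^2\le e\sum_t\sqrt{t+1}\,c^{2t}$. Take $k=\|A\|_F^2$ and let $M\to\infty$. The selection counts of any two rows in group $t$ converge to independent Poisson variables with mean $t+1$. By Chebyshev's inequality, the fraction of group $t$ selected exactly $t$ times tends to $P_t$ in probability. Thus (3.3) holds with probability tending to one.

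*Greedy rules.* After $t$ selections, row $i$ has weighted residual $\|R_{i,:}\|/\|A_{i,:}\|=|x_i|\rho_t$. Here $\rho_t=\|B^Tv_t\|$ is positive and strictly decreasing in $t$. Fix a small $\epsilon>0$. Give the rows in group $t$ a common value $x_i>0$ with
$$x_i\rho_t<\epsilon<x_i\rho_{t-1},$$
omitting the second inequality for $t=0$. For small $\epsilon$, the group sizes can be chosen so that the sum of $x_i^2$ over group $t$ lies in $[c^{2t},2c^{2t}]$. Set $A_{ii}=1$ for these rows. Add one row, indexed by $0$, with $x_0=\epsilon/\rho_0\le1$.

Let $\epsilon'$ be the least of the finitely many values $x_i\rho_t$ that exceed $\epsilon$. As long as row $0$ is unused and some weighted residual exceeds $\epsilon$, the right-hand side of (2.1) is at least
$$\theta\epsilon'^2+(1-\theta)\,\epsilon^2A_{00}^2/\|A\|_F^2.$$
For large $A_{00}$ this is greater than $\epsilon^2$. So only rows with weighted residual above $\epsilon$ are selected, until none remains. At that moment every row in group $t$ has been selected exactly $t$ times, and (3.3) holds. □

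## 4 Truncated block Kaczmarz methods and their convergence

Section 3 suggests storing the iterates in factored form. Algorithm 1 does so, with any of the row selection rules. Ties in line 6 are broken by a fixed rule.

**Algorithm 1** The truncated block Kaczmarz method

1. **Input:** rank $\ell$, stepsize $\alpha$; set $Y^0=\mathbf 0$
2. **Output:** approximate solution of (1.1) of rank at most $\ell$
3. **for** $k=0,1,2,\dots$ **do**
4. &emsp;Select $i_k$; a greedy rule uses the residual $C-AY^kB$
5. &emsp;Compute $\widetilde Y^{k+1}=Y^k+\frac{\alpha}{\|A_{i_k,:}\|^2}A_{i_k,:}^T(C_{i_k,:}-A_{i_k,:}Y^kB)B^T$
6. &emsp;Let $Y^{k+1}$ be the SVD of $\widetilde Y^{k+1}$ truncated to $\ell$ terms
7. **end for**

The iterate occupies $\mathcal O((p+q)\ell)$ memory. Lines 5 and 6 need one vector product with each of $B$ and $B^T$, and a rank-one SVD update costing $\mathcal O((p+q)\ell^2)$ [5]. Greedy rules also need the row norms of the residual.

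### 4.1 The general truncated method

Theorem 3.2 alone does not justify Algorithm 1. It bounds the next truncation error by $4\eta_\ell$ plus the current deviation from $X^k$, which would allow the deviation to double in every step. We show instead that the truncated iterates have a polynomial representation of their own.

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{range}(Y^{k+1})$. Then $Y^{k+1}=\Pi_k\widetilde Y^{k+1}$. Denote the discarded part by $\Delta_k=\widetilde Y^{k+1}-Y^{k+1}$. For a given run, define
$$F_0=I,\qquad G_k=S_{a_k}F_k,\qquad F_{k+1}=I-\Pi_k+\Pi_kG_k. \tag{4.1}$$
Induction gives
$$X_*-Y^k=F_k\diamond X_*,\qquad X_*-\widetilde Y^{k+1}=G_k\diamond X_*. \tag{4.2}$$
The vectors $a_k$ and the ranges of the $\Pi_k$ lie in $\operatorname{range}(A^T)$. Hence every $F_k(z)$ maps the complex span of $\operatorname{range}(A^T)$ into itself.

**Lemma 4.1.** Let $(d,\beta)$ be admissible for $\varrho$, let $\ell\ge r(d+1)$, and write $N=N_\varrho$. Then $N(F_0)=\|X_*\|_F$, and for all $k$,
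$$\|X_*-Y^k\|_F\le N(F_k),\qquad N(G_k)\le N(F_k),$$
$$\|\Delta_k\|_F\le\beta N(G_k),\qquad N(F_{k+1})\le N(G_k)+\|\Delta_k\|_F.$$

**Proof.** The mean of $F(\zeta)$ under $\omega_{z_\nu}$ is $F(z_\nu)$. Splitting into mean and variance gives
$$N(F)^2=\|F\diamond X_*\|_F^2+V(F)^2,\qquad V(F)^2=\sum_\nu\int\|(F(\zeta)-F(z_\nu))X_*u_\nu\|^2\,d\omega_{z_\nu}(\zeta).$$
This yields the value of $N(F_0)$ and the first inequality. The second follows from (2.2).

Since $X_*$ has rank $r$, (4.2) and Lemma 3.1(a) give
$$\|\Delta_k\|_F=\tau_\ell(\widetilde Y^{k+1})\le\tau_{rd}(G_k\diamond X_*)\le\beta N(G_k).$$

Finally, $F_{k+1}(\zeta)-F_{k+1}(z)=\Pi_k(G_k(\zeta)-G_k(z))$, so $V(F_{k+1})\le V(G_k)$. Also $F_{k+1}\diamond X_*=G_k\diamond X_*+\Delta_k$. The triangle inequality in $\mathbb R^2$ now gives the last claim. □

**Theorem 4.2.** Let (1.1) be consistent and $0<\alpha<2\|B\|^{-2}$. Let $Y^k$ be generated by Algorithm 1 with any row indices, and let $X^k$ be generated by (1.2) with the same indices.

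(a) If $\ell\ge r(d+1)$ for an integer $d\ge0$, then
$$\|X^k-Y^k\|_F\le\big((1+2e^{-hd})^k-1\big)\,\|X_*\|_F.$$
For $k\ge1$ and $\varepsilon\in(0,1)$, this is at most $\varepsilon\|X_*\|_F$ when $d\ge h^{-1}\log(4k/\varepsilon)$.

(b) For every $\ell$, we have $\|X^k-Y^k\|_F\le4k^{3/2}\eta_\ell$.

**Proof.** We have $X^{k+1}-Y^{k+1}=S_{a_k}\diamond(X^k-Y^k)+\Delta_k$. By (2.2),
$$\|X^k-Y^k\|_F\le\sum_{j<k}\|\Delta_j\|_F.$$

For (a), apply Lemma 4.1 with $\varrho=1$ and $\beta=2e^{-hd}$. It gives $\|\Delta_j\|_F\le\beta(1+\beta)^j\|X_*\|_F$, and we sum over $j$. The last assertion follows from $k\beta\le\varepsilon/2$ and $e^{\varepsilon/2}-1\le\varepsilon$.

For (b), let $|z|\le1$. By (4.1),
$$\|F_{j+1}(z)x\|^2=\|(I-\Pi_j)x\|^2+\|\Pi_jG_j(z)x\|^2\le\|x\|^2+\|F_j(z)x\|^2.$$
Thus $\|G_j\|_\infty\le\|F_j\|_\infty\le\sqrt{j+1}$. Since $\widetilde Y^{j+1}=(I-G_j)\diamond X_*$, Lemma 3.1(b) gives $\|\Delta_j\|_F\le4\sqrt k\,\eta_\ell$ for $j<k$. □

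Part (b) also applies when $X_*$ has full rank and its singular values decay.

**Remark 4.3.** The proofs of Theorems 3.2 and 4.2 use only that the polynomial of one step has norm at most one on the disk. The gradient method of [6] with stepsize $\alpha\|A\|^{-2}$ corresponds to $I-(1-z)A^TA/\|A\|^2$. This matrix is normal, and its eigenvalues are convex combinations of $1$ and $z$. Both theorems therefore hold for that method, whose truncated version is iterative hard thresholding.

For the standard $\alpha$, the gradient method reduces the error by a factor $1-1/\kappa_f$ per step, where $\kappa_f=\kappa_B^2\|A\|^2/\sigma_{\min}^2(A)$. Hence iterative hard thresholding from zero reaches relative error $2\varepsilon$ in $\lceil\kappa_f\log(1/\varepsilon)\rceil$ steps with rank $\mathcal O(r\log(3\kappa_B)\log(2\kappa_f/\varepsilon))$.

### 4.2 The truncated RBK method

For RBK, one fixed rank suffices for all steps and all accuracies. The idea is to take $\varrho<1$, so that $N_\varrho$ itself contracts in expectation.

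**Theorem 4.4** (Extension of [20, Thm. 1]). Let (1.1) be consistent, let $\alpha=\|B\|^{-2}$, and suppose that
$$\ell\ \ge\ r\Big(3+\Big\lceil\tfrac8{\pi^2}\,\log(6\kappa_B)\,\log(4\kappa_A\kappa_B)\Big\rceil\Big). \tag{4.3}$$
Then Algorithm 1 with the RBK rule satisfies
$$\mathbb E\,\|Y^k-X_*\|_F^2\le\delta^k\,\|X_*\|_F^2\qquad\text{for all }k\ge0.$$

**Proof.** Put $g=1-\kappa_B^{-2}$, so that $J=[0,g]$. Choose $\varrho^2=g(1+g)/2$, which gives $g<\varrho<1$. Then $J/\varrho=[0,x]$ with $x^2=2g/(1+g)\le2g$. For this interval,
$$\gamma=\frac{1+x}{1-x}=\frac{(1+x)^2(1+g)}{1-g}\le8\kappa_B^2,\qquad\text{so}\qquad\frac1{h(J/\varrho)}\le\tfrac4{\pi^2}\log(6\kappa_B).$$
Let $d_0$ be the ceiling in (4.3). Lemma 2.2(a) gives a Blaschke product of degree at most $d_0$ that is bounded on $[0,x]$ by $2(4\kappa_A\kappa_B)^{-2}=(1-\delta)/8$. Multiplying it by $z^2$ shows that $(d_0+2,\beta)$ is admissible for $\varrho$, where
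$$\beta=g(1-\delta)/4.$$
By (4.3), Lemma 4.1 applies, and $N(F_{k+1})\le(1+\beta)N(G_k)$.

The polynomial $F_k$ is determined by $i_0,\dots,i_{k-1}$. Every vector $v=F_k(\zeta)X_*u_\nu$ lies in the complex span of $\operatorname{range}(A^T)$, so
$$\mathbb E_k|a_k^Tv|^2=\|Av\|^2/\|A\|_F^2\ge\kappa_A^{-2}\|v\|^2.$$
Using (2.2) and $1-\varrho^2=(1-g)(1+g/2)$, we obtain
$$\mathbb E_k\,N(G_k)^2\le\big(1-(1-\varrho^2)\kappa_A^{-2}\big)\,N(F_k)^2=(\delta-2\beta)\,N(F_k)^2.$$
Moreover, $(1+\beta)^2(\delta-2\beta)\le e^{2\beta}(1-2\beta)\,\delta\le\delta$. Therefore $\mathbb E_kN(F_{k+1})^2\le\delta N(F_k)^2$. Induction gives $\mathbb E\,N(F_k)^2\le\delta^k\|X_*\|_F^2$, and Lemma 4.1 completes the proof. □

### 4.3 The truncated greedy methods

A greedy rule responds to the actual residual, and we have no contraction of $N_\varrho$ for it. We show instead that the truncation errors have a small sum. The resulting bound holds for every realization, as observed for the untruncated greedy method for linear systems in [15].

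**Theorem 4.5.** Let (1.1) be consistent, let $0<\alpha<2\|B\|^{-2}$, and suppose that
$$\ell\ge r(d+1),\qquad d=\Big\lceil\frac2h\,\log\frac{32\,\kappa_X}{1-\delta}\Big\rceil.$$
Then every run of Algorithm 1 with a greedy rule, for any $\theta\in[0,1]$, satisfies
$$\|Y^k-X_*\|_F^2\le2\,\delta^k\,\|X_*\|_F^2\qquad\text{for all }k\ge0.$$

**Proof.** Scale so that $\|X_*\|_F=1$; then $\|X_*^+\|=\kappa_X\ge1$. Write $E^k=X_*-Y^k$, $\widetilde E^{k+1}=X_*-\widetilde Y^{k+1}$, and $t_k=\|\Delta_k\|_F$.

We have $1-z_\nu^2\ge(2\alpha-\alpha^2\|B\|^2)\lambda_\nu$. By (2.1), we also have $\|a_k^TE^kB\|^2\ge\|AE^kB\|_F^2/\|A\|_F^2$. The columns of $E^k$ lie in $\operatorname{range}(A^T)$ and its rows in $\operatorname{range}(B)$. Hence (2.2) gives
$$\|\widetilde E^{k+1}\|_F^2\le\|E^k\|_F^2-(2\alpha-\alpha^2\|B\|^2)\,\|a_k^TE^kB\|^2\le\delta\,\|E^k\|_F^2. \tag{4.4}$$

The matrix $\widetilde Y^{k+1}$ has rank at most $\ell+1$. If $t_k>0$, then $\Delta_k=t_kwv^T$ with unit vectors satisfying $w^TY^{k+1}=0$ and $Y^{k+1}v=0$. Since $X_*=X_*X_*^+X_*$,
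$$w^TE^{k+1}v=w^TX_*v=(w^TE^{k+1})\,X_*^+\,(E^{k+1}v)\le\kappa_X\|E^{k+1}\|_F^2.$$
Expanding the squared norm of $\widetilde E^{k+1}=E^{k+1}-\Delta_k$ and using (4.4), we find
$$(1-2\kappa_Xt_k)\,\|E^{k+1}\|_F^2\le\delta\,\|E^k\|_F^2. \tag{4.5}$$
This also holds when $t_k=0$.

We prove by induction on $k$ that
$$\sum_{j<k}t_j\le\frac1{4\kappa_X}. \tag{4.6}$$
The case $k=0$ is trivial. Assume (4.6) and let $j\le k$. Then $\prod_{i<j}(1-2\kappa_Xt_i)\ge\frac12$, so (4.5) gives
$$\|E^j\|_F^2\le2\delta^j. \tag{4.7}$$
Lemma 4.1 with $\varrho=1$ gives $N(G_j)\le1+\sum_{i<j}t_i\le\frac54$, and hence $t_j\le\frac52e^{-hd}$. Because $X_*$ has rank at most $\ell$, we also have $t_j\le\|\widetilde E^{j+1}\|_F\le\sqrt2\,\delta^{j/2}$. The geometric mean of these two bounds yields $t_j\le2e^{-hd/2}\delta^{j/4}$. Consequently,
$$\sum_{j\le k}t_j\le\frac{2e^{-hd/2}}{1-\delta^{1/4}}\le\frac{8e^{-hd/2}}{1-\delta}\le\frac1{4\kappa_X}.$$
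Thus (4.6) holds for all $k$, and so does (4.7). □

## 5 An application to multichannel image restoration

In the noise-free model $AXA_{\rm c}^T=C$ of [9, 19], each row of $X$ is the spectrum of one pixel, and $B=A_{\rm c}^T$ mixes the channels. A scene composed of mixtures of $r$ materials has rank at most $r$. An iterate of (1.2) may contain further spectral components, which are created by the method. Corollary 3.5 bounds how many components are needed to represent any iterate, whatever the spatial blur and the stopping time. This gives nothing for three channels, but it is a restriction when there are hundreds.

Table 5.1 evaluates the bounds. Its entries come from the formulas; we report no numerical experiments.

**Table 5.1.** Sufficient values of $\ell/r$ for the standard stepsize.

| $\kappa_B$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Corollary 3.5 with (2.4), $\varepsilon=10^{-2}$ | 5 | 9 | 14 | 20 |
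| Corollary 3.5 with (2.4), $\varepsilon=10^{-6}$ | 12 | 21 | 36 | 50 |
| Theorem 4.4, $\kappa_A=10^3$ | 22 | 39 | 70 | 111 |

If applying $B^+$ is affordable, one can pass to $AX=CB^+$ as in [19], after which all iterates have rank at most $r$. Our results concern the iteration (1.2) itself, which uses only products with $B$ and $B^T$.

## 6 Conclusions

We have determined how far the rank-one updates of block Kaczmarz methods can raise the numerical rank. For a consistent equation, a zero initial guess, and the standard stepsize, the worst-case rank at accuracy $\varepsilon$ is asymptotically $\frac4{\pi^2}\,r\log\kappa_B\log\frac1\varepsilon$. The upper bound does not depend on $A$, the row selection, or the number of steps.

We have also shown that the methods tolerate truncation in every step. With a polylogarithmic multiple of $r$ as the rank, truncated RBK satisfies the bound of Theorem 2.1, and the truncated greedy methods satisfy it up to a factor 2.

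Our lower bounds concern the approximation of the untruncated iterates. They do not show that the ranks in Theorems 4.4 and 4.5 are necessary for convergence. We also do not know whether the term $\log k$ in Theorem 4.2(a) can be removed.

## References

[1] K. Axiotis, M. Sviridenko: Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. ICML (2022). arXiv:2204.08274

[2] M. Bachmayr, R. Schneider: Iterative methods based on soft thresholding of hierarchical tensors. Found. Comput. Math. 17 (2017)

[3] Z.-Z. Bai, W.-T. Wu: On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. Appl. Math. Lett. 83 (2018)

[4] B. Beckermann, A. Townsend: On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl. 38 (2017). arXiv:1609.09494

[5] M. Brand: Fast low-rank modifications of the thin singular value decomposition. Linear Algebra Appl. 415 (2006)

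[6] F. Ding, P. X. Liu, J. Ding: Iterative solutions of the generalized Sylvester matrix equations by using the hierarchical identification principle. Appl. Math. Comput. 197 (2008)

[7] S. D. Fisher, C. A. Micchelli: The $n$-width of sets of analytic functions. Duke Math. J. 47 (1980)

[8] W. Hackbusch: $L^\infty$ estimation of tensor truncations. Numer. Math. 125 (2013)

[9] P. C. Hansen, J. G. Nagy, D. P. O'Leary: Deblurring Images: Matrices, Spectra, and Filtering. SIAM (2006)

[10] P. Jain, A. Tewari, P. Kar: On iterative hard thresholding methods for high-dimensional M-estimation. NIPS (2014)

[11] D. Kressner, C. Tobler: Low-rank tensor Krylov subspace methods for parametrized linear systems. SIAM J. Matrix Anal. Appl. 32 (2011)

[12] H. Liu, R. F. Barber: Between hard and soft thresholding: optimal iterative thresholding algorithms. Inf. Inference 9 (2020). arXiv:1804.08841

[13] F. W. J. Olver et al. (eds.): NIST Handbook of Mathematical Functions. Cambridge University Press (2010)

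[14] D. Palitta, P. Kürschner: On the convergence of Krylov methods with low-rank truncations. Numer. Algorithms 88 (2021). arXiv:1909.01226

[15] Y. Su, D. Han, Y. Zeng, J. Xie: On the convergence analysis of the greedy randomized Kaczmarz method. arXiv:2307.01988 (2023)

[16] A. Townsend, H. Wilber: On the singular values of matrices with high displacement rank. Linear Algebra Appl. 548 (2018)

[17] A. Uschmajew: Regularity of tensor product approximations to square integrable functions. Constr. Approx. 34 (2011)

[18] P. P. Vaidyanathan: Multirate Systems and Filter Banks. Prentice Hall (1993)

[19] W. Wang, D. Liu, G. Qu, M. E. Hochstenbach: Deterministic and randomized Kaczmarz methods for $AXB=C$ with applications to color image restoration. arXiv:2602.03239 (2026)

[20] L. Xing, W. Bao, W. Li: On the convergence of the randomized block Kaczmarz algorithm for solving a matrix equation. Mathematics 11, 4554 (2023)
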